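# Adaptive MCMC Under The Minimal Drift Condition: Ergodicity And The Exact Speed Of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive MCMC algorithms whose kernels share a minorization condition and the drift condition $P_\gamma V\le V-1+b\mathbb I_C$. Yang's ergodicity theorem for this setting has four side conditions: compactness of the parameter space, $\pi(V)<\infty$, $\sup_CV<\infty$, and boundedness in probability of $V(X_n)$. We remove the first three, which answers an open problem of Roberts and Rosenthal. We then find exactly how fast the adaptation must decay for the fourth to be removed as well. If $D_n$ is the change of kernel at time $n$, the algorithm is ergodic and satisfies the Weak Law of Large Numbers whenever $nD_n[\pi(\sqrt{V\wedge n})]^2\to0$ almost surely. Counterexamples with compact families of reversible kernels show that this condition is sharp.

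## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm samples from a distribution $\pi$ while using its own output to choose among a family of $\pi$-invariant kernels (see Haario et al. (2001) [8], Andrieu and Moulines (2006) [2], Laitinen and Vihola (2024) [9]). The resulting process need not converge to $\pi$. Roberts and Rosenthal (2007) [13] proved that it does converge if the adaptation diminishes and the kernels share a minorization and a geometric drift condition. They asked whether the geometric drift can be replaced by Foster's condition $P_\gamma V\le V-1+b\mathbb I_C$, which expresses only positive recurrence, provided that $V(X_n)$ is bounded in probability. This is Open Problem 20 in the numbering of their preprint. Yang (2007) [15, Theorem 3.1] gave a partial answer, assuming also a compact parameter space and $\pi(V)<\infty$.

Later results rest on other additional assumptions. Atchadé and Fort (2010) [3] need no boundedness in probability, but require more than a first moment for the return times. Bai, Roberts and Rosenthal (2011) [4] treat polynomial drift. Brown and Rosenthal (2024) [5] obtain rates when the drift term tends to infinity and $\pi(V)<\infty$. Craiu et al. (2015) [7] assume bounded jumps and no adaptation outside a compact set. Chotard (2026) [6] assumes continuity of the kernels and tightness of both the states and the parameters.

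We work with Foster's condition and the minorization alone. We answer the open problem in full. We then replace boundedness in probability, which is an assumption on the very process under study, by a condition on the speed of adaptation, and we prove that this condition is the best possible. To our knowledge neither result was known.

Section 2 fixes the notation. Section 3 states the results and compares them with the closest earlier ones. Sections 4, 5 and 6 prove the ergodicity theorem, the weak law and the stability theorem. Section 7 constructs the counterexamples and applies them to a question about recurrence.

## 2 Preliminaries

### 2.1 Adaptive MCMC

We use the framework of [13]. Let $\pi$ be a probability measure on a space $\mathcal X$ with a countably generated $\sigma$-algebra $\mathcal F$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels, jointly measurable in $(\gamma,x)$, with $\pi P_\gamma=\pi$. An *adaptive MCMC algorithm* is a process $(X_n,\Gamma_n)$, started at $(x_*,\gamma_*)$ and adapted to a filtration $\mathcal G_n$, such that
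$$\mathbb P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A).$$
With $\|\xi\|=\sup_A|\xi(A)|$, put
$$d(\gamma,\gamma')=\sup_x\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|,\qquad D_n=d(\Gamma_n,\Gamma_{n+1}),\qquad T(n)=\|\mathbb P[X_n\in\cdot]-\pi\|.$$
As usual, $D_n$ is assumed to be $\mathcal G_{n+1}$-measurable. *Diminishing Adaptation* means that $D_n\to0$ in probability. The algorithm is *ergodic* if $T(n)\to0$. It satisfies the *weak law of large numbers* (WLLN) if $n^{-1}\sum_{i=1}^ng(X_i)\to\pi(g)$ in probability for every bounded measurable $g$.

### 2.2 The Minimal Conditions

Throughout the paper we assume that there are $C\in\mathcal F$, a measurable $V:\mathcal X\to[1,\infty)$, and constants $0<\delta\le1$ and $0<b<\infty$ such that for every $\gamma$:

**(A1)** there is a probability measure $\nu_\gamma$ with $\nu_\gamma(C)=1$ and $P_\gamma(x,\cdot)\ge\delta\nu_\gamma$ for $x\in C$;

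**(A2)** $P_\gamma V\le V-1+b\mathbb I_C$.

No regularity of $\gamma\mapsto\nu_\gamma$ is required. Define
$$m(n)=\pi\big(\sqrt{V\wedge n}\,\big).$$
Then $m(n)\ge1$, $m(n)$ is nondecreasing, and $m(n)/\sqrt n$ decreases to $0$ by dominated convergence.

## 3 The Ergodic Property And The Speed Of Adaptation

### 3.1 The Main Results

**Theorem 3.1 (Ergodicity Theorem).** *Assume (A1), (A2) and Diminishing Adaptation. The algorithm is ergodic if and only if $\{V(X_n)\}$ is bounded in probability.*

**Theorem 3.2 (WLLN).** *Under the same assumptions, the WLLN holds if and only if*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb P[V(X_i)>R]=0.\tag{3.1}$$
*In particular, ergodicity implies the WLLN.*

The next two theorems are our principal results. The first makes no assumption on $V(X_n)$.

**Theorem 3.3 (Stability Theorem).** *Assume (A1), (A2) and*
$$n\,m(n)^2D_n\to0\quad\text{almost surely}.\tag{3.2}$$
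*Then the algorithm is ergodic, $\{V(X_n)\}$ is bounded in probability, and the WLLN holds.*

Proposition 6.6 gives a non-asymptotic version.

**Theorem 3.4 (Sharpness).** *Let $\mu$ be a probability measure on $[1,\infty)$ with unbounded support, and put $m_\mu(n)=\int\sqrt{t\wedge n}\,\mu(dt)$. Let $(d_n)_{n\ge1}$ be positive and nonincreasing. Consider all algorithms that satisfy (A1), (A2) and*
$$\pi(V>t)\le\mu((t,\infty))\quad(t\ge1),\qquad D_n\le d_n\quad(n\ge1).$$
*The following are equivalent:*

*(a) $n\,m_\mu(n)^2d_n\to0$;*

*(b) all these algorithms are ergodic;*

*(c) all these algorithms satisfy the WLLN.*

*If (a) fails, one algorithm violates both (b) and (c). It can be chosen with reversible, $\pi$-irreducible and aperiodic kernels, with $\mathcal Y$ compact for $d$, with $C$ a single point, and with $\delta=1/2$ and $b=3$.*

### 3.2 Special Cases And Earlier Results

**Corollary 3.5.** *Let $(d_n)$ be positive and nonincreasing. In each row of the table, all algorithms satisfying (A1), (A2), $D_n\le d_n$ and the left-hand condition are ergodic if and only if the right-hand condition holds.*

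| Information on $V$ | Speed of adaptation |
|---|---|
| $\pi(\sqrt V)<\infty$ | $d_n=o(1/n)$ |
| $\pi(V>t)\le t^{-1/2}$ | $d_n=o(1/(n\log^2n))$ |
| $\pi(V>t)\le t^{-a}$, with $0<a<1/2$ | $d_n=o(n^{-2(1-a)})$ |
| none | $d_n=O(n^{-2})$ |

*Proof.* In the first row $m$ is bounded, so Theorem 3.3 gives sufficiency. Theorem 3.4 with a light-tailed $\mu$ gives necessity. For the next two rows take $\mu((t,\infty))=t^{-a}$, so that $m_\mu(n)=1+\frac12\int_1^nt^{-1/2-a}dt$.

In the last row, sufficiency follows from $m(n)^2=o(n)$. If $n^2d_n$ is unbounded, choose $n_j\uparrow\infty$ with $n_j^2d_{n_j}\ge4^j$, and let $\mu$ give mass $2^{-j}$ to $n_j$. Then $n_jm_\mu(n_j)^2d_{n_j}\ge1$, and Theorem 3.4 applies. □

Theorems 3.1 and 3.2 contain Theorems 3.1 and 3.2 of Yang [15]. Atchadé and Fort [3, Section 2.4.4] report gaps in the proofs in [15], and we use no result of that paper. Taking $\mu$ with finite mean in Theorem 3.4 shows that boundedness in probability cannot simply be deleted. This is so even when $\mathcal Y$ is compact, $\pi(V)<\infty$, and $D_n\le c/n$ with $c>0$ as small as we like.

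The closest result to Theorem 3.3 is [3, Theorem 2.1]. It needs no rate of adaptation. Instead it assumes that the return times of the adaptive process have a uniformly bounded moment $\mathbb E\,\mathbf r(\tau_C)$, with $\mathbf r$ nondecreasing and $\sum1/\mathbf r(n)<\infty$. Condition (A2) supplies only $\mathbf r(n)=n$. That theorem also assumes convergence of $P_\gamma^n$ uniformly in $\gamma$, which we derive from (A1) and (A2) in Proposition 4.3. Andrieu, Fort and Vihola (2015) [1] give uniform bounds of this kind when the drift term outside $C$ exceeds $b$. For (A2) this would mean $b<1$, which is impossible.

## 4 The Proof Of The Ergodicity Theorem

### 4.1 The Residual Kernel

We use Nummelin's residual kernel [11]. Put
$$s=\delta\mathbb I_C,\qquad\beta=b/\delta,\qquad U=V+\beta,$$
$$Q_\gamma(x,\cdot)=P_\gamma(x,\cdot)-s(x)\nu_\gamma,\qquad G_\gamma=\sum_{n\ge0}Q_\gamma^n .$$
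By (A1), $Q_\gamma$ is a nonnegative kernel with $Q_\gamma1=1-s$, and $\nu_\gamma(s)=\delta$. We drop the index $\gamma$ when it is fixed.

**Lemma 4.1.** *(a) $QU\le U-1$, $G1\le U$ and $Gs=1$.*

*(b) $\pi(s)\ge1/\beta$ and $\nu\le\nu G\le\beta\pi$. In particular $\beta\ge1$ and $U\le2\beta V$.*

*Proof.* (a) We have $QU\le PV+\beta(1-s)\le U-1$. Iterating gives $G1\le U$. Hence $Q^n1\to0$, and $\sum_{k<n}Q^ks=1-Q^n1\to1$.

(b) Iterating (A2) gives $0\le V-n+\beta\sum_{k<n}P^ks$, so
$$(1-V/n)^+\le\frac\beta n\sum_{k<n}P^ks.$$
Integrate against $\pi$ and let $n\to\infty$ to get $\beta\pi(s)\ge1$. Iterating $\pi=\pi Q+\pi(s)\nu$ gives $\pi\ge\pi(s)\nu G$. □

### 4.2 A Uniform Rate For The Kernels

The next lemma is a quantitative form of the coupling argument for renewal sequences in Meyn and Tweedie (1993) [10, Chapter 13].

**Lemma 4.2.** $J:=\sum_{n\ge0}\|\nu P^{n+1}-\nu P^n\|\le(\beta^2-1)/\delta$.

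*Proof.* On $\mathcal X^2$ let $\bar\nu=\nu\otimes\nu$ and
$$\bar Q((x,y),\cdot)=P(x,\cdot)\otimes P(y,\cdot)-s(x)s(y)\bar\nu\ \ge0.$$
Iterating $\pi\otimes\pi=(\pi\otimes\pi)\bar Q+\pi(s)^2\bar\nu$ gives
$$\sum_{n\ge0}\bar\nu\bar Q^n1\le\pi(s)^{-2}\le\beta^2.$$
For a finite measure $\xi$ on $\mathcal X^2$, let $\Delta\xi$ be its second marginal minus its first. Then $\|\Delta\xi\|\le\xi(1)$. Also $\Delta(\xi\bar Q)=(\Delta\xi)P$, because $\Delta\bar\nu=0$.

Take $\xi=\nu\otimes\nu Q$. Since $\nu P=\delta\nu+\nu Q$, we have $\Delta\xi=\nu P-\nu$ and $\bar\nu\bar Q=\nu P\otimes\nu P-\delta^2\bar\nu\ge\delta\xi$. Therefore
$$\|\nu P^{n+1}-\nu P^n\|=\|\Delta(\xi\bar Q^n)\|\le\xi\bar Q^n1\le\delta^{-1}\bar\nu\bar Q^{n+1}1 .$$
Sum over $n\ge0$. □

**Proposition 4.3.** *Let $K=2b^3/\delta^4$ and $r(n)=K\pi(V\wedge n)/n$. Then $r(n)\to0$, and for all $\gamma$, $x$ and $n\ge1$,*
$$\|\nu_\gamma P_\gamma^n-\pi\|\le r(n),\qquad\|P_\gamma^n(x,\cdot)-\pi\|\le\frac{KV(x)}n+r(n).$$

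*Proof.* Dominated convergence gives $r(n)\to0$. Let $a_k=Q^{k-1}s(x)$. Then $\sum_{k>n}a_k=Q^n1(x)$ and $\sum_kka_k=G1(x)$, and
$$P^n(x,\cdot)=Q^n(x,\cdot)+\sum_{k=1}^na_k\,\nu P^{n-k}.\tag{4.1}$$
Hence
$$\|P^n(x,\cdot)-\nu P^n\|\le Q^n1(x)+\sum_{k=1}^na_k\|\nu P^{n-k}-\nu P^n\|.$$
Since $\sum_{n\ge k}\|\nu P^{n-k}-\nu P^n\|\le kJ$, we obtain
$$\sum_{n\ge0}\|P^n(x,\cdot)-\nu P^n\|\le(1+J)\,G1(x)\le\frac{\beta^2}\delta U(x)\le KV(x).$$
The terms of this series are nonincreasing and at most $1$. So the $n$-th term is at most $K(V(x)\wedge n)/n$. Integrating against $\pi$ gives the first bound, and the triangle inequality gives the second. □

### 4.3 The Proof Of Theorem 3.1

The following comparison with a frozen kernel is essentially that of [13].

**Lemma 4.4.** *For $n\ge0$, $k\ge1$ and $\eta>0$,*
$$T(n+k)\le\mathbb E\|P_{\Gamma_n}^k(X_n,\cdot)-\pi\|+k^2\eta+\mathbb P\Big[\max_{n\le j<n+k}D_j>\eta\Big].$$

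*Proof.* Fix $A\in\mathcal F$ and let $F_i=P_{\Gamma_n}^{n+k-i}(X_i,A)$ for $n\le i\le n+k$. Let $\zeta$ be the first $i>n$ with $D_{i-1}>\eta$, truncated at $n+k$. On $\{\zeta>i\}\in\mathcal G_i$ we have
$$|\mathbb E[F_{i+1}\mid\mathcal G_i]-F_i|\le d(\Gamma_i,\Gamma_n)\le k\eta.$$
So $|\mathbb EF_\zeta-\mathbb EF_n|\le k^2\eta$. Also $|\mathbb EF_{n+k}-\mathbb EF_\zeta|\le\mathbb P[\zeta<n+k]$, and $\mathbb EF_{n+k}=\mathbb P[X_{n+k}\in A]$. □

*Proof of Theorem 3.1.* Apply Lemma 4.4 and Proposition 4.3, and let $n\to\infty$ and then $\eta\to0$. This gives
$$\limsup_nT(n)\le\sup_n\mathbb P[V(X_n)>R]+KR/k+r(k).$$
If $\{V(X_n)\}$ is bounded in probability, let $k\to\infty$ and then $R\to\infty$. The converse follows from $\mathbb P[V(X_n)>R]\le\pi(V>R)+T(n)$, since $V$ is finite. □

## 5 The Proof Of The WLLN

We use a finite-horizon form of the martingale decomposition of [2].

*Proof of Theorem 3.2.* We may assume $0\le g\le1$. Put $\bar g=g-\pi(g)$ and $u_\gamma=\sum_{j<k}P_\gamma^j\bar g$. Then
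$$|u_\gamma|\le k,\qquad|u_\gamma-u_{\gamma'}|\le k^2d(\gamma,\gamma'),\qquad\bar g=P_\gamma^k\bar g+u_\gamma-P_\gamma u_\gamma.$$
Therefore
$$\begin{aligned}\bar g(X_i)={}&P_{\Gamma_i}^k\bar g(X_i)+\big[u_{\Gamma_i}(X_{i+1})-P_{\Gamma_i}u_{\Gamma_i}(X_i)\big]\\&+\big[u_{\Gamma_{i+1}}(X_{i+1})-u_{\Gamma_i}(X_{i+1})\big]+\big[u_{\Gamma_i}(X_i)-u_{\Gamma_{i+1}}(X_{i+1})\big].\end{aligned}$$
The first bracket is a martingale difference bounded by $2k$. The second is bounded by $k^2D_i$, and the third telescopes. By Proposition 4.3,
$$\mathbb E\Big|\frac1n\sum_{i=1}^n\bar g(X_i)\Big|\le\frac1n\sum_{i=1}^n\mathbb P[V(X_i)>R]+\frac{KR}k+r(k)+\frac{2k}{\sqrt n}+\frac{k^2}n\sum_{i=1}^n\mathbb ED_i+\frac{2k}n .$$
Under (3.1), let $n$, $k$ and $R$ tend to infinity in this order.

Conversely, the WLLN for $g=\mathbb I_{\{V>R\}}$ shows that the averages in (3.1) tend to $\pi(V>R)$, so (3.1) holds. The last assertion follows from Theorem 3.1. □

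## 6 The Proof Of The Stability Theorem

Suppose that $k$ steps remain before the time at which we examine the algorithm. The function $U/k$ controls the chance of not regenerating in these steps. Its expectation may grow by order $1/k$ per step, which is too much. We construct a smaller function that depends on $\gamma$. When the kernel moves by at most $L^{-2}$ per step, its expectation grows only by order $m(k)/(L\sqrt k)+L^{-2}$.

### 6.1 A Substitute For The Residual Kernel

The kernel $Q_\gamma$ need not be continuous in $\gamma$, because $\nu_\gamma$ need not be. For bounded measurable $f\ge0$ we use instead
$$S_\gamma f(x)=\inf_{a\ge0}\big\{P_\gamma(f\vee a)(x)-a\,s(x)\big\}.$$
This removes mass $s(x)$ from $P_\gamma(x,\cdot)$ where $f$ is smallest. Up to normalization, it is the formula of Rockafellar and Uryasev (2000) [14] for conditional value-at-risk. The infimum may be restricted to rational $a$.

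**Lemma 6.1.** *Let $f,g,f_i\ge0$ be bounded and measurable.*

*(S1) $Q_\gamma f\le S_\gamma f\le P_\gamma f$.*

*(S2) If $f\le\alpha+\sigma g$ with constants $\alpha,\sigma\ge0$, then $S_\gamma f\le\alpha+\sigma S_\gamma g$.*

*(S3) If $f\le1$, then $|S_\gamma f-S_{\gamma'}f|\le d(\gamma,\gamma')$.*

*(S4) If $f_i\downarrow f$, then $S_\gamma f_i\downarrow S_\gamma f$.*

*Proof.* For (S1), take $a=0$ for the upper bound. For the lower bound,
$$P(f\vee a)-as=Q(f\vee a)+s\,(\nu(f\vee a)-a)\ge Qf.$$
For (S2), use the value $\alpha+\sigma a$ in the infimum for $f$, and note that $f\vee(\alpha+\sigma a)\le\alpha+\sigma(g\vee a)$. For (S3), the oscillation of $f\vee a$ is at most $1$. For (S4), exchange the infima over $i$ and $a$. □

### 6.2 The Test Functions

Fix an integer $L\ge1$. For integers $k\ge L$ put
$$v_k=\min\{1,U/k\},\qquad\lambda_k=5\sqrt{v_k}/L .$$
Start from $f_0=v_k$ and set $f_{i+1}=\min\{v_k,\lambda_k+S_\gamma f_i\}$. By Lemma 6.1, these functions decrease to a solution of
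$$h_{k,\gamma}=\min\{v_k,\ \lambda_k+S_\gamma h_{k,\gamma}\}.\tag{6.1}$$
This solution takes values in $(0,1]$ and is jointly measurable in $(\gamma,x)$. Induction on $i$ gives a comparison principle: for measurable $g$,
$$0\le g\le\min\{v_k,\lambda_k+S_\gamma g\}\quad\Longrightarrow\quad g\le h_{k,\gamma}.\tag{6.2}$$

The first estimate uses the invariance of $\pi$.

**Lemma 6.2.** $\delta\,\nu_\gamma(h_{k,\gamma})\le3\beta\,\pi(\lambda_k)$.

*Proof.* Drop the indices. Let $f=h-Ph$ and $e=Ph-Sh\ge0$. By (6.1), $f+e\le\lambda$. Since $\pi(f)=0$,
$$\pi(e)\le\pi(\lambda),\qquad\pi(f^-)=\pi(f^+)\le\pi(\lambda).$$
Iterating $h=Qh+f+s\,\nu(h)$ and using Lemma 4.1(a) gives $h=Gf+\nu(h)$. Hence $h\vee\nu(h)\le h+Gf^-$. Taking $a=\nu(h)$ in the definition of $Sh$ gives
$$s\,\nu(h)\le e+PGf^-.$$
Integrate against $\nu$. By Lemma 4.1(b), $\nu\le\beta\pi$ and $\nu PG=\nu QG+\delta\nu G\le2\beta\pi$. Thus $\delta\nu(h)\le\beta\pi(e)+2\beta\pi(f^-)\le3\beta\pi(\lambda)$. □

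**Lemma 6.3.** *(a) $h_{k,\gamma}\le(1+1/k)\,h_{k+1,\gamma}$.*

*(b) If $d(\gamma,\gamma')\le L^{-2}$, then $\sqrt{h_{k,\gamma'}}\le\sqrt{h_{k,\gamma}}+1/L$.*

*Proof.* (a) Let $c=k/(k+1)$. Then $cv_k\le v_{k+1}$ and $c\lambda_k\le\lambda_{k+1}$. By (S2), $cS_\gamma h_{k,\gamma}\le S_\gamma(ch_{k,\gamma})$. So (6.2), with index $k+1$, applies to $ch_{k,\gamma}$.

(b) Let $h'=h_{k,\gamma'}$ and $g=F(h')$, where $F(y)=((\sqrt y-1/L)^+)^2$. The function $F$ is convex, and $g\le h'\le v_k$. By (6.2), it suffices to prove $g(x)\le\lambda_k(x)+S_\gamma g(x)$ at each $x$ with $g(x)>0$.

At such a point put
$$y=h'(x),\qquad\sigma=F'(y)=1-\frac1{L\sqrt y}\in(0,1),\qquad\alpha=\sigma y-F(y).$$
Convexity gives $\alpha\ge0$ and $\sigma h'\le\alpha+g$ everywhere. By (S2), (S3) and (6.1),
$$S_\gamma g(x)\ge\sigma S_\gamma h'(x)-\alpha\ge\sigma\big(y-\lambda_k(x)-L^{-2}\big)-\alpha\ge g(x)-\sigma\lambda_k(x)-L^{-2}.$$
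Finally, $(1-\sigma)\lambda_k(x)=5L^{-2}\sqrt{v_k(x)/y}\ge L^{-2}$. □

**Lemma 6.4.** *If $k\ge L$ and $d(\gamma,\gamma')\le L^{-2}$, then*
$$P_{\gamma'}h_{k,\gamma'}\le h_{k+1,\gamma}+3\beta\,\pi(\lambda_k)+4L^{-2}.$$

*Proof.* Write $h=h_{k+1,\gamma}$ and fix $x$. By Lemma 6.2, it suffices to show that $Q_{\gamma'}h_{k,\gamma'}(x)\le h(x)+4L^{-2}$.

*Case 1: $h(x)=v_{k+1}(x)$.* By Lemma 4.1(a),
$$Q_{\gamma'}h_{k,\gamma'}(x)\le Q_{\gamma'}v_k(x)\le\min\Big\{1,\frac{U(x)-1}k\Big\}\le v_{k+1}(x).$$

*Case 2: $h(x)=\lambda_{k+1}(x)+S_\gamma h(x)$.* Define the numbers $u=\sqrt{v_{k+1}(x)}$ and $y=S_\gamma h(x)$. Then $h(x)=y+5u/L$ and $y\le u^2\le u$. By Lemma 6.3(b) and the inequality $2\sqrt h\le h/u+u$,
$$h_{k+1,\gamma'}\le\Big(1+\frac1{uL}\Big)h+\frac uL+L^{-2}\quad\text{everywhere}.$$
So (S2) gives $S_\gamma h_{k+1,\gamma'}(x)\le y+2u/L+L^{-2}$. By (S1), Lemma 6.3(a), (S2) and (S3),
$$Q_{\gamma'}h_{k,\gamma'}(x)\le\Big(1+\frac1L\Big)\Big(y+\frac{2u}L+2L^{-2}\Big)\le y+\frac{5u}L+4L^{-2}=h(x)+4L^{-2}.\qquad\square$$

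The last lemma shows that the frozen kernel mixes from any point where $h_{L,\gamma}$ is small.

**Lemma 6.5.** $\|P_\gamma^{3L}(x,\cdot)-\pi\|\le\sqrt{h_{L,\gamma}(x)}+r(L)$.

*Proof.* Let $h=h_{L,\gamma}$, and consider a point where $h<1$. Either $h=U/L$ there, and then $Qh\le h-1/L$, or $Qh\le Sh=h-\lambda_L$. In both cases $Qh\le h-\sqrt h/L$, so
$$Q\sqrt h\le\sqrt{Qh}\le\sqrt h-\frac1{2L}.$$
Thus $w=2L\sqrt h$ satisfies $Qw\le w-1$ on $\{w<2L\}$. In particular $w\ge1$ everywhere.

We claim that $Q^j1\le w/j$ for $1\le j\le2L$. This holds for $j=1$. Suppose it holds for some $j<2L$. Where $w\ge j+1$, the bound for $j+1$ is trivial. Elsewhere $Q^{j+1}1\le(w-1)/j\le w/(j+1)$. This proves the claim, and so $Q^{2L}1\le\sqrt h$.

Now apply $P^L$ to (4.1) with $n=2L$. The result is the sum of a measure of mass $Q^{2L}1(x)$ and a mixture of measures $\nu P^i$ with $i\ge L$. Each such $\nu P^i$ is within $r(L)$ of $\pi$. □

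### 6.3 The Proof Of Theorem 3.3

**Proposition 6.6.** *There is a constant $K_1$, depending only on $b$ and $\delta$, with the following property. For positive integers $N$, $n_0\le N/4$ and $L\le N/8$, and for $0<\eta\le L^{-2}$,*
$$T(N)\le K_1\Big(\frac{V(x_*)+n_0}N+\frac{\sqrt N\,m(N)}L\Big)^{1/2}+9L^2\eta+2\,\mathbb P\Big[\max_{n_0\le j<N}D_j>\eta\Big].$$

*Proof.* Let $p$ be the last probability, and let $\kappa=\sqrt N\,m(N)/L$. We may assume $\kappa\le1$, since $T(N)\le1$.

Put $n_1=N-3L$. For $n_0<n\le n_1$ define
$$k(n)=N-2L-n,\qquad Z_n=h_{k(n),\Gamma_{n-1}}(X_n),\qquad I_n=\mathbb I\{D_j\le\eta\text{ for }n_0\le j<n\}.$$
Note that $k(n_1)=L$. The variables $I_n$ are adapted and nonincreasing. For $n_0<n<n_1$, Lemma 6.4 with $\gamma=\Gamma_{n-1}$ and $\gamma'=\Gamma_n$ gives
$$\mathbb E[I_{n+1}Z_{n+1}]\le\mathbb E[I_nZ_{n+1}]\le\mathbb E[I_nZ_n]+3\beta\,\pi(\lambda_{k(n+1)})+4L^{-2}.\tag{6.3}$$
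Since $k(n_0+1)\ge N/4$, condition (A2) gives
$$\mathbb EZ_{n_0+1}\le\frac4N\,\mathbb EU(X_{n_0+1})\le\frac4N\big(V(x_*)+\beta+b(n_0+1)\big).$$
From $U\le2\beta V$ we get $\pi(\lambda_k)\le5\sqrt{2\beta}\,m(k)/(L\sqrt k)$. Hence $\sum_{k=L}^N\pi(\lambda_k)\le10\sqrt{2\beta}\,\kappa$. Also $NL^{-2}\le\kappa^2\le\kappa$. Summing (6.3), we find a constant $K_2=K_2(b,\delta)$ with
$$\mathbb E[I_{n_1}Z_{n_1}]\le K_2\Big(\frac{V(x_*)+n_0}N+\kappa\Big).$$
By Lemma 6.5, Lemma 6.3(b) and Jensen's inequality,
$$\mathbb E\|P_{\Gamma_{n_1}}^{3L}(X_{n_1},\cdot)-\pi\|\le p+\big(\mathbb E[I_{n_1}Z_{n_1}]\big)^{1/2}+\frac1L+r(L).$$
Here $1/L\le\kappa$ and $r(L)\le Km(L)/\sqrt L\le K\kappa$, and $\kappa\le\sqrt\kappa$. Lemma 4.4 with $n=n_1$ and $k=3L$ completes the proof. □

*Proof of Theorem 3.3.* Fix $0<\epsilon<1/8$ and take
$$n_0=\lceil\epsilon N\rceil,\qquad L=\lceil\sqrt N\,m(N)/\epsilon\rceil,\qquad\eta=\epsilon L^{-2}.$$
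These values are admissible for large $N$, because $m(N)=o(\sqrt N)$.

We have $\eta\ge\epsilon^3/(4Nm(N)^2)$. For $n_0\le j<N$, the monotonicity of $m(j)^2/j$ gives $jm(j)^2\ge\epsilon^2Nm(N)^2$. So $D_j>\eta$ implies $jm(j)^2D_j>\epsilon^5/4$. By (3.2), the probability in Proposition 6.6 tends to $0$. Therefore
$$\limsup_NT(N)\le K_1\sqrt{2\epsilon}+9\epsilon.$$
Letting $\epsilon\to0$ proves ergodicity. Condition (3.2) implies Diminishing Adaptation, so Theorems 3.1 and 3.2 give the other assertions. □

## 7 The Counterexample And The Proof Of Theorem 3.4

The tail bound in Theorem 3.4 gives $m\le m_\mu$. Hence (a) implies (b) and (c), by Theorem 3.3. We now assume that (a) fails and construct a counterexample.

Rare long jumps are a known way to destabilize a process with negative drift; see Pemantle and Rosenthal (1999) [12]. Here the jumps must also preserve $\pi$ and be switched on slowly. We achieve this by allowing them only from very small sets that the process has already visited.

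### 7.1 The State Space

If $N\ge5$ and $n=\lfloor N/5\rfloor$, then $Nm_\mu(N)^2d_N\le100\,nm_\mu(n)^2d_{5n}$. So there is $\epsilon\in(0,1/4]$ such that $nm_\mu(n)^2d_{5n}\ge3\epsilon^2$ for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ with $n_1\ge16$, $n_{j+1}>5n_j$ and
$$w_j:=\mu((n_j,n_{j+1}])\ge\tfrac12\mu((n_j,\infty))>0 .$$
If $m_\mu$ is unbounded, put $\theta_j=\epsilon/m_\mu(n_j)$. Otherwise put $\theta_j=\theta:=\epsilon/\sup_nm_\mu(n)$. Let $\eta_j=\theta_j^2/n_j$. In both cases
$$\theta_j\le\theta_jm_\mu(n_j)\le\tfrac14,\qquad3\eta_j\le d_{5n_j},\qquad\theta_j\sqrt{n_j}\to\infty.\tag{7.1}$$

Let $\mathcal X=\{o\}\cup E\cup\{z_1,z_2,\dots\}$, where $E=[4,\infty)\times[0,1)$. Set
$$V(o)=1,\qquad V(t,u)=t,\qquad V(z_j)=n_j.$$
Writing $\delta_t$ for the point mass at $t$, define
$$\pi|_E=\frac18\Big(\mu|_{[4,\infty)}+\sum_jw_j\delta_{n_j}\Big)\otimes\mathrm{Leb},\qquad\pi(z_j)=\frac{w_j}8 ,$$
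and give the remaining mass to $o$. Then $\pi(o)\ge5/8$, and $\pi(V>t)\le\frac38\mu((t,\infty))$ for $t\ge1$.

Let $E_j=\{x\in E:\theta_j^{-2}\le V(x)\le n_j\}$ and
$$q_j=\frac{\theta_j}{\sqrt V}\,\mathbb I_{E_j},\qquad p_j=\frac{Vq_j}{2n_j}.$$
Then $q_j\le\theta_j^2\le1/16$ and $p_j\le q_j/2$. On $E_j$ we also have $1/V\le q_j$.

**Lemma 7.1.** *We have $\pi(Vq_j)\le1/4$ and $\liminf_j\pi(Vq_j)>0$.*

*Proof.* The upper bound follows from $\pi(Vq_j)\le\theta_jm_\mu(n_j)$. For large $j$ we have $\theta_j^{-2}\le n_j$, and then the choice of $w_j$ gives
$$16\,\pi(Vq_j)\ge\theta_j\int_{t\ge\theta_j^{-2}}\sqrt{t\wedge n_j}\,\mu(dt).$$
If $m_\mu$ is bounded, the right side is at least $\mu([\theta^{-2},\infty))>0$. Otherwise it is at least $\epsilon-\int(1\wedge\theta_j\sqrt t)\,\mu(dt)$, which tends to $\epsilon$ because $\theta_j\to0$. □

### 7.2 The Kernels

Choose integers $M_j\ge1/(\eta_j\pi(z_j))$. Divide $E$ into $M_j$ *cells* by cutting its second coordinate into equal intervals, and let $i(x)$ be the index of the cell containing $x$. Each cell has $\pi$-measure at most $1/M_j$.

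Let $\alpha\in[0,1]$ and $a\in[0,1]^{M_j}$ with $\sum_ia_i\le1$. To the parameter $(j,\alpha,a)$ attach the functions
$$q(x)=\frac2{V(x)}+\alpha q_j(x)\quad(x\ne o),\qquad p(x)=\alpha\min\{a_{i(x)},p_j(x)\}\quad(x\in E),$$
both extended by zero. The corresponding kernel has the moves
$$P(x,\{o\})=q(x),\qquad P(o,dx)=\frac{q(x)\pi(dx)}{\pi(o)}\qquad(x\ne o),$$
$$P(x,\{z_j\})=p(x),\qquad P(z_j,dx)=\frac{p(x)\pi(dx)}{\pi(z_j)}\qquad(x\in E),$$
and otherwise stays where it is. Call this family $\mathcal Y_j$. The choice of $M_j$ gives
$$P(z_j,E)=\pi(p)/\pi(z_j)\le\eta_j.\tag{7.2}$$

The functions $q_j$ converge uniformly to a limit $q_\infty$. This limit is $0$ if $m_\mu$ is unbounded, and $\theta V^{-1/2}\mathbb I_{E\cap\{V\ge\theta^{-2}\}}$ otherwise. It satisfies $q_\infty\le1/16$ and, by Fatou's lemma, $\pi(Vq_\infty)\le1/4$. Let $\mathcal Y_\infty$ consist of the kernels obtained with $q_\infty$ in place of $q_j$ and with $p=0$. Let $\mathcal Y$ be the union of all these families of kernels.

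**Lemma 7.2.** *The kernels in $\mathcal Y$ are $\pi$-reversible, $\pi$-irreducible and aperiodic. They satisfy (A1) and (A2) with $C=\{o\}$, $\delta=1/2$ and $b=3$. The space $\mathcal Y$ is compact for $d$.*

*Proof.* The total probability of moving is at most $\frac12+\frac1{16}+\frac1{32}$ from a point of $E$, at most $3/n_i$ from $z_i$, and at most $\frac9{16}\cdot\frac35<\frac12$ from $o$. So the kernels are well defined, and (A1) holds with $\nu_\gamma$ the point mass at $o$. Detailed balance holds by construction. Irreducibility and aperiodicity follow from $q>0$ off $o$ and $P(o,\{o\})>0$.

On $E$ we have $V-1\ge V/2$, and so
$$PV-V\le-qV/2+pn_j\le-1.$$
At $z_i$, the move to $o$ contributes at most $-1$ to $PV-V$, and no move increases $V$. At $o$,
$$PV-V\le\frac{\pi(qV)}{\pi(o)}\le\frac85\Big(\frac34+\frac14\Big)<2.$$
This proves (A2).

Two kernels in $\mathcal Y_j\cup\mathcal Y_\infty$, with data $(q,p)$ and $(q',p')$, are at distance at most
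$$\max\big\{\sup|q-q'|+\sup|p-p'|,\ \pi(|p-p'|)/\pi(z_j)\big\}.\tag{7.3}$$
So each $\mathcal Y_j$, and also $\mathcal Y_\infty$, is a continuous image of a compact set. By (7.2), (7.3) and $\sup p_j\to0$, the distance from a point of $\mathcal Y_j$ to $\mathcal Y_\infty$ tends to $0$ uniformly as $j\to\infty$. Hence the union is compact. □

### 7.3 The Adaptive Scheme

Start from $X_0=o$. For $n_j\le n\le5n_j$, let $\Gamma_n=(j,\alpha(n),a(n))$, where
$$\alpha(n)=\min\Big\{1,\frac{n-n_j}{n_j},\frac{5n_j-n}{n_j}\Big\},\qquad a_i(n)=\eta_j\,\#\{k\in[n_j,n]:X_k\text{ lies in cell }i\}.$$
This is allowed, since $\sum_ia_i(n)\le5\theta_j^2\le1$. At all other times use the kernel with $\alpha=0$, which does not depend on $j$ or $a$.

By (7.1), (7.2) and (7.3), we have $D_n\le3\eta_j\le d_n$ for $n_j\le n<5n_j$. At all other times $D_n=0$. So the algorithm belongs to the class in Theorem 3.4, and it has Diminishing Adaptation.

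**Lemma 7.3.** *There is $c>0$ such that, for all large $j$,*
$$\mathbb P[X_k=z_j\text{ for }4n_j\le k\le5n_j]\ge\frac c{n_j}\sum_{l=2n_j}^{3n_j-1}\mathbb P[X_l=o].$$

*Proof.* For $2n_j\le l<3n_j$, let $A_l$ be the part of the event on the left on which the last visit to $o$ before time $5n_j$ occurs at time $l$. These events are disjoint. Recall that $\alpha=1$ on $[2n_j,4n_j]$.

Condition on $\mathcal G_l$, with $X_l=o$. The law of $X_{l+1}$ dominates $q_j(x)\pi(dx)$. Suppose that $X_{l+1}=x\in E_j$, and put $\ell=\lceil1/q_j(x)\rceil$. By (7.1), for large $j$,
$$\ell\le2/q_j(x)\le2\sqrt{n_j}/\theta_j\le n_j/2.$$
At each step the process leaves $x$ with probability at most $4q_j(x)\le1/4$. If $X_{l+1}=\dots=X_{l+k}=x$ with $\ell\le k<2\ell$, then
$$a_{i(x)}(l+k)\ge\eta_j/q_j(x)=2p_j(x).$$
In that case the next move is to $z_j$ with probability exactly $p_j(x)$.

We use the inequality $1-y\ge4^{-y}$ for $0\le y\le1/2$. The probability of passing directly from $x$ to $z_j$ by time $4n_j$ is at least
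$$\ell\,p_j(x)\,(1-4q_j(x))^{2\ell}\ge4^{-16}\,p_j(x)/q_j(x).$$
The process then stays at $z_j$ until time $5n_j$ with probability at least $(1-3/n_j)^{3n_j}\ge4^{-9}$. Integrating over $x$ gives
$$\mathbb P[A_l]\ge4^{-25}\,\pi(p_j)\,\mathbb P[X_l=o].$$
Since $\pi(p_j)=\pi(Vq_j)/(2n_j)$, the claim follows from Lemma 7.1 by summing over $l$. □

*Proof of Theorem 3.4.* Suppose that this algorithm satisfies the WLLN for $g=\mathbb I_{\{o\}}$. Then the fractions of time spent at $o$ during $[2n_j,3n_j)$ and during $[4n_j,5n_j]$ both tend to $\pi(o)$ in probability. So the right side in Lemma 7.3 tends to $c\,\pi(o)>0$, while the left side tends to $0$. This is a contradiction, and (c) fails. By Theorem 3.2 the algorithm is not ergodic, so (b) fails too. Lemma 7.2 gives the remaining assertions. □

### 7.4 Recurrence And Summable Adaptation

Let $M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|\le\epsilon\}$. Corollary 6.8 of [15] asserts ergodicity under two hypotheses. The first is $\sum_nD_n<\infty$. The second is that for each $\epsilon>0$ there is $M$ such that, almost surely, $M_\epsilon(X_n,\Gamma_n)<M$ infinitely often. Our construction shows that this assertion does not hold as stated.

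**Corollary 7.4.** *There is an algorithm that satisfies both hypotheses and is not ergodic.*

*Proof.* Apply the construction with $\mu((t,\infty))=t^{-1/4}$ and $d_n=n^{-3/2}$. Then $m_\mu(n)^2$ is of order $n^{1/2}$, so (a) fails and the algorithm is not ergodic, although $\sum_nD_n<\infty$.

By (A2) and optional stopping, the conditional expected time to reach $o$ from time $n$ is at most $V(X_n)$. Hence $o$ is visited infinitely often almost surely. Finally, $\sup_\gamma M_\epsilon(o,\gamma)<\infty$ by Proposition 4.3. □
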